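\documentclass[12pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[colorlinks,citecolor=black,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Un}{\mathcal{U}(n)}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gap}{gap}
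\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Finite free position and asymptotic freeness]{On the asymptotic
freeness of typical matrices in additive finite free position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two $n\times n$ matrices are in additive finite free position if the
characteristic polynomial of their sum is the finite free convolution of their
characteristic polynomials. For Hermitian $A$ and $B$ we study the real
algebraic set of unitary matrices $U$ for which $A$ and $U^*BU$ are in this
position, equipped with its normalized surface measure. Suppose that $A_n,B_n$
are uniformly bounded and that their eigenvalue distributions converge to
measures $\mu,\nu$ with $\mu(\{x\})+\nu(\{y\})<1$ for all $x,y$. We prove that
if $U_n$ is drawn from the surface measure, then $A_n$ and $U_n^*B_nU_n$ are
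almost surely asymptotically free, although some pairs in finite free position
asymptotically commute. Under the same assumptions, a Haar unitary matrix lies
with high probability within $n^{-1/22}$ of this set in operator norm. The
proof uses an identity of Christoffel--Darboux type for the finite free
convolution.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Voiculescu \cite{Voi91,Voi98} showed that two large Hermitian matrices become
asymptotically free when one of them is conjugated by a Haar unitary matrix.
Finite free probability, which originates in the work of Marcus, Spielman and
Srivastava \cite{MSS22} and Marcus \cite{Marcus21}, keeps the dimension fixed
and averages the characteristic polynomial. The average of $\chi_{A+U^*BU}$ is
a classical convolution $\chi_A\boxplus\chi_B$ of polynomials, and its root
distribution approaches the free convolution as the degree grows
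\cite{Marcus21,AP18}.

The counterpart of freeness in this theory is finite free position (FFP). Using
the Helton--Vinnikov theorem, Marcus \cite[Section~5]{Marcus21} proved that the
average is attained by a single rotation, even simultaneously for all linear
combinations of the two matrices. Arizmendi, Lehner and Rosenmann \cite{ALR23}
took the one identity $\chi_{A+B}=\chi_A\boxplus\chi_B$ as the definition of
additive FFP. They studied the algebraic sets which it defines and derived from
it some of the moment relations of free variables, such as
$\tr(AB)=\tr(A)\tr(B)$. Ueda \cite{Ueda26} showed that two maximal abelian
$*$-subalgebras can be in FFP only in dimension at most three.

These works leave open how the position itself is related to freeness. FFP
consists of $n-1$ equations, all of which concern the sum, whereas freeness
prescribes every mixed moment. Indeed, large matrices in FFP may almost commute
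(Example~\ref{ex:oscillator}). We show that this behaviour is exceptional.

Let $A_n,B_n$ be uniformly bounded Hermitian $n\times n$ matrices whose
eigenvalue distributions converge to $\mu$ and $\nu$, and assume that
\begin{equation}\label{eq:atoms}
 \mu(\{x\})+\nu(\{y\})<1\qquad\text{for all }x,y\in\RR .
\end{equation}
Our main result, Theorem~\ref{thm:free}, says that \emph{if $U_n$ is chosen
uniformly, with respect to surface measure, among the unitary matrices for which
$A_n$ and $U_n^*B_nU_n$ are in additive FFP, then these two matrices are almost
surely asymptotically free}. In the opposite direction, and under the same
assumptions, a Haar rotated pair can with high probability be brought into exact
FFP by a rotation which is small in operator norm (Theorem~\ref{thm:near}). No
regularity of $\mu$ and $\nu$ and no separation of eigenvalues is required. To
put \eqref{eq:atoms} in context, recall that $\mu\boxplus\nu$ has an atom
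exactly when the left side exceeds $1$ for some $x,y$ \cite{BV98}.

The difficulty is that FFP singles out one level set of the spectrum of the sum,
and this set has Haar measure zero. The convergence of the finite convolution
does not control a single level set, and neither do the large deviation results
for the spectrum of a sum \cite{BGH22,NS24}. We prove that the volume of this
level set, relative to that of the unitary group, is $e^{o(n^2)}$, and that the
set therefore inherits the concentration of Haar measure. The closest relative
of Theorem~\ref{thm:near} that we know is the work of Davis \cite{Davis26}, where
small conjugations make the free moment identities exact up to a growing degree,
of order $\log n$ for Gaussian matrices. Like him, we invert the Gram operator
of a family of commutators. Here all $n$ eigenvalues of the sum have to be
corrected at once.

The sections are arranged in the following way.

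Section~\ref{sec:set} contains the definitions and two examples.

In Section~\ref{sec:roots} we give a crude comparison between the roots of the
convolution and the eigenvalues of a Haar rotated sum.

In Section~\ref{sec:move} we construct a flow which changes the sum by a
prescribed small matrix and distorts volume only slightly.

In Section~\ref{sec:sep} we prove a Christoffel--Darboux identity for the
convolution and deduce that its roots repel each other.

In Section~\ref{sec:volume} we compute the dimension of the set of finite free
positions and estimate its volume.

In Section~\ref{sec:moments} we deduce concentration and asymptotic freeness.

\section{The set of additive finite free positions}\label{sec:set}

We write $\Tr$ and $\tr$ for the trace and the normalized trace, $\|X\|$ for the
operator norm, $\|X\|_2=(\Tr X^*X)^{1/2}$ and $\chi_X(x)=\det(xI-X)$. Unless
stated otherwise, distances, Lipschitz constants and the Hausdorff measures
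$\vol_k$ on the unitary group $\Un$ refer to $\|\cdot\|_2$. The symbols $\PP$ and
$\EE$ refer to the Haar probability measure.

\begin{definition}
The \textbf{additive convolution} of monic polynomials $p,q$ of degree $n$ is
\[
 (p\boxplus q)(x)=\frac1{n!}\sum_{k=0}^np^{(k)}(x)\,q^{(n-k)}(0).
\]
Two matrices $A,B$ are in \textbf{additive finite free position} \cite{ALR23} if
$\chi_{A+B}=\chi_A\boxplus\chi_B$.
\end{definition}

\begin{theorem}[\cite{MSS22}]\label{thm:MSS}
For Hermitian $A,B$, the polynomial $\chi_A\boxplus\chi_B$ is real-rooted. It is
the average of $\chi_{A+U^*BU}$ over $\Un$, and also over the signed permutation
matrices.
\end{theorem}

From now on $A$ and $B$ are Hermitian. We put
\[
 B_U=U^*BU,\qquad H_U=A+B_U,\qquad r=\chi_A\boxplus\chi_B .
\]
We denote by $\lambda=\lambda(U)\in\RR^n$ the eigenvalues of $H_U$ and by
$\rho\in\RR^n$ the roots of $r$, both in nondecreasing order. Each of these
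vectors has sum $\Tr(A+B)$.

\begin{definition}
The \textbf{set of finite free positions} of $A$ and $B$ is the real algebraic set
\[
 \FF=\FF(A,B)=\{U\in\Un:\ \chi_{H_U}=r\}=\{U\in\Un:\ \lambda(U)=\rho\}.
\]
Let $d=n^2-n+1$. When $0<\vol_d(\FF)<\infty$, the \textbf{uniform measure}
$\sigma$ on $\FF$ is the restriction of $\vol_d$ to $\FF$, normalized to have
mass one.
\end{definition}

\begin{example}
Let $n=2$ and $A=B=\diag(1,-1)$. Then $r=x^2-2$, and $\FF$ is given by
$|u_{11}|^2=1/2$. It is a manifold of dimension $3=d$.
\end{example}

\begin{example}\label{ex:oscillator}
Let $Se_k=\sqrt{k/n}\,e_{k+1}$ for $k<n$ and $Se_n=0$. Consider the truncated
position and momentum operators $A=S+S^*$ and $B=i(S-S^*)$. The Hermite
recurrence gives $\chi_A=e^{-\partial^2/2n}x^n$, and for real $s,t$ a diagonal
unitary conjugates $sA+tB$ to $\sqrt{s^2+t^2}\,A$. Hence
\[
 \chi_{sA+tB}=e^{-(s^2+t^2)\partial^2/2n}x^n=\chi_{sA}\boxplus\chi_{tB},
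\]
so the pair is in FFP even in the stronger sense of Marcus. Both eigenvalue
distributions tend to the semicircle law. However, $[A,B]=2i(I/n-e_ne_n^*)$, so
$\tr([A,B]^*[A,B])\to0$. For asymptotically free matrices the limit would be $2$.
\end{example}

The following is a quantitative form of \eqref{eq:atoms}.

\begin{definition}
Let $0<\delta<1$. Let $an$ and $bn$ be the largest numbers of eigenvalues of $A$
and of $B$, counted with multiplicity, in a closed interval of length $\delta$.
The pair $(A,B)$ is \textbf{$\delta$-spread} if $\|A\|,\|B\|\le1$ and
$a+b\le1-\delta$.
\end{definition}

The letters $C,c$ denote positive constants which may change from line to line.
They depend only on $\delta$, and \emph{$n$ is always assumed large in terms of
$\delta$}. We fix
\[
 \eps=n^{-1/21},\qquad K=n^{1-1/43}.
\]
No attempt is made to optimize exponents.

\section{Roots of the convolution and eigenvalues of the sum}\label{sec:roots}

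In this section we assume only that $\|A\|,\|B\|\le1$, and the constants are
absolute. All $\lambda_i$ lie in $[-2,2]$. So do all $\rho_i$, because outside
this interval the sign of $\chi_{H_U}(x)$ does not depend on $U$.

By the logarithmic Sobolev inequality on $\Un$ \cite[Theorem~15]{MM13} and
Herbst's argument, every real function $F$ with Lipschitz constant $\ell$
satisfies
\begin{equation}\label{eq:conc}
 \EE e^{F-\EE F}\le e^{C\ell^2/n},\qquad
 \PP(|F-\EE F|\ge t)\le2e^{-cnt^2/\ell^2}.
\end{equation}
By the Hoffman--Wielandt inequality, $U\mapsto\lambda(U)$ is $2$-Lipschitz. Put
$\bar\lambda=\EE\lambda$. It follows that
\begin{equation}\label{eq:eigconc}
 \PP(\|\lambda-\bar\lambda\|_\infty\ge t)\le2ne^{-cnt^2},
\end{equation}
and that for every real $\ell$-Lipschitz function $\varphi$ on $[-2,2]$,
\begin{equation}\label{eq:linconc}
 \EE\exp\Big(\sum_i\varphi(\lambda_i)-\EE\sum_i\varphi(\lambda_i)\Big)\le e^{C\ell^2}.
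\end{equation}
Concentration was used in a similar way in \cite[Section~7]{CPP27} to find
limiting root distributions. We need a version with a rate.

\begin{lemma}\label{lem:smooth}
If $\varphi\in C^4(\RR)$ is supported in $[-3,3]$, then
\[
 \Big|\sum_i\varphi(\rho_i)-\EE\sum_i\varphi(\lambda_i)\Big|\le C\|\varphi\|_{C^4}.
\]
\end{lemma}

\begin{proof}
Let $\omega=\sum_i\delta_{\rho_i}-\EE\sum_i\delta_{\lambda_i}$ and
\[
 u(z)=\int\log|z-t|\,d\omega(t)=\log|r(z)|-\EE\log|\chi_{H_U}(z)|.
\]
Since $|r(z)|\le\EE|\chi_{H_U}(z)|$, inequality \eqref{eq:linconc} gives
$u(z)\le C\dist(z,[-2,2])^{-2}$. The mass and the first moment of $\omega$ vanish.
So in each open half-plane $u$ is the real part of a holomorphic function which
is $O(|z|^{-2})$ at infinity, and $\int_\RR u(x+iy)\,dx=0$ for $y\ne0$. Therefore
\[
 \int_\RR|u(x+iy)|\,dx=2\int_\RR u_+(x+iy)\,dx\le Cy^{-2},\qquad 0<|y|\le1 .
\]
Let $\vartheta$ be a fixed smooth function supported in $[-1,1]$ and equal to $1$
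on $[-\frac12,\frac12]$. The function
$\tilde\varphi(x+iy)=(\varphi(x)-\frac12y^2\varphi''(x))\vartheta(y)$ satisfies
$|\nabla^2\tilde\varphi|\le Cy^2\|\varphi\|_{C^4}$. The claim now follows from
$2\pi\int\varphi\,d\omega=\int_\CC u\,\nabla^2\tilde\varphi$.
\end{proof}

Where the eigenvalues are sparse we have to count roots exactly. A \emph{lazy
reflection} is a random matrix which equals a fixed orthogonal reflection in a
hyperplane with some probability, and equals $I$ otherwise. We use a special
case of a theorem of Hall, Puder and Sawin, which extends a result of
\cite{MSS18}.

\begin{theorem}[{\cite[Theorem~4.2]{HPS18}}]\label{thm:HPS}
If $A,B$ are Hermitian and $W$ is a product of independent lazy reflections, then
the expectation of $\chi_{A+W^*BW}$ is real-rooted.
\end{theorem}

\begin{lemma}\label{lem:count}
Let $h=n^{-0.24}$, and let $x\in\RR$ satisfy $|x-\bar\lambda_i|\ge h$ for all $i$.
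Then $\#\{i:\rho_i<x\}=\#\{i:\bar\lambda_i<x\}$.
\end{lemma}

\begin{proof}
A uniform signed permutation matrix is a product $R_1\cdots R_N$ of $N\le n^2$
independent lazy reflections. Indeed, applying the transpositions
$(1\,k),\dots,(k-1\;k)$ in turn, with probabilities $\frac1k,\dots,\frac12$, sends
$k$ to a uniform element of $\{1,\dots,k\}$. Doing this for $k=2,\dots,n$ gives a
uniform permutation, and the signs take $n$ more factors.

Put $W_k=R_1\cdots R_k$, let $\EE_R$ be the expectation over the reflections, and
let $p_{k,U}=\EE_R\,\chi_{H_{UW_k}}$. Then $p_{0,U}=\chi_{H_U}$, and $p_{N,U}=r$ by
Theorem~\ref{thm:MSS}. A convex combination of $p_{k-1,U}$ and $p_{k,U}$ is
obtained by making $R_k$ lazier, so it is real-rooted by Theorem~\ref{thm:HPS}.
If all the numbers $p_{k,U}(x)$ are nonzero and have the same sign, then no root
crosses $x$ along this path of monic polynomials. It suffices to find such a $U$
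in the set $\Omega=\{\|\lambda-\bar\lambda\|_\infty<h/2\}$.

On $\Omega$ the number $\chi_{H_U}(x)$ has a constant sign $s$. Put
$\psi_0=\sum_i\log\max(|x-\lambda_i|,h/2)$ and $\psi=\psi_0-\EE\psi_0$. Then
\[
 s\chi_{H_U}(x)\ge e^{\psi_0(U)}\big(1-2\cdot\mathbf 1_{\Omega^c}(U)\big)
 \qquad\text{for all }U .
\]
Since $\EE_Re^{\psi(UW_k)}\ge1/\EE_Re^{-\psi(UW_k)}$, we have $sp_{k,U}(x)>0$ as
soon as
\[
 Y_k(U):=2\,\EE_R\big[e^{-\psi(UW_k)}\big]\,
 \EE_R\big[e^{\psi(UW_k)}\mathbf 1_{\Omega^c}(UW_k)\big]<1 .
\]
H\"older's inequality, the invariance of Haar measure, \eqref{eq:eigconc} and
\eqref{eq:linconc} give
\[
 \EE Y_k\le2\big(\EE e^{-3\psi}\;\EE e^{3\psi}\;\PP(\Omega^c)\big)^{1/3}
 \le4n\exp(Ch^{-2}-cnh^2)\le e^{-\sqrt n}.
\]
Thus $\PP(\Omega^c)+\sum_k\PP(Y_k\ge1)<1$, and the required $U$ exists.
\end{proof}

\begin{proposition}\label{pr:rigid}
We have $\PP(\|\lambda-\rho\|_\infty>\eps)\le e^{-n^{0.9}}$.
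\end{proposition}

\begin{proof}
Let $\eta=\eps/10$. By \eqref{eq:eigconc} it is enough to show
$\|\rho-\bar\lambda\|_\infty\le5\eta$. Suppose that $\rho_i>t+5\eta$, where
$t=\bar\lambda_i$; the other case follows by changing the signs of $A$ and $B$.

Let $k$ be the number of $\bar\lambda_j$ in $(t,t+\eta]$. Choose
$0\le\varphi\le1$ supported in $[-3,t+3\eta]$ and equal to $1$ on $[-2,t+2\eta]$,
with $\|\varphi\|_{C^4}\le C\eta^{-4}$. Then $\sum_j\varphi(\rho_j)\le i-1$, while
$\EE\sum_j\varphi(\lambda_j)\ge i+k-1$ by \eqref{eq:eigconc}.
Lemma~\ref{lem:smooth} gives $k\le C\eta^{-4}$. Hence some $x\in(t,t+\eta)$ is at
distance at least $c\eta^5\ge h$ from all $\bar\lambda_j$. By
Lemma~\ref{lem:count}, at least $i$ roots of $r$ lie below $x$, a contradiction.
\end{proof}

\section{Moving matrices into finite free position}\label{sec:move}

From now on the pair $(A,B)$ is $\delta$-spread, unless stated otherwise.

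\subsection{A spectral gap}

\begin{definition}
Given Hermitian matrices $A',B'$, let $LX=[A',[A',X]]+[B',[B',X]]$. We regard $L$
as a self-adjoint operator on the traceless Hermitian matrices, with
\[
 \langle LX,X\rangle=\|[A',X]\|_2^2+\|[B',X]\|_2^2 .
\]
The \textbf{gap} of the pair is the least eigenvalue of $L$. The gap of $(A,B_U)$
is denoted by $\gap(U)$.
\end{definition}

\begin{lemma}\label{lem:blocks}
Let $0\le k_i\le m_i\le an$, with $m_i>0$, $\sum m_i=n$ and $\sum k_i=k$. Then
$\sum_ik_i(m_i-k_i)\le a\,k(n-k)$.
\end{lemma}

\begin{proof}
With $t_i=k_i/m_i$, the sum is at most $an\sum_im_it_i(1-t_i)$. Now use the
concavity of $t(1-t)$.
\end{proof}

\begin{proposition}\label{pr:gap}
There is $\kappa=\kappa(\delta)>0$ such that $\PP(\gap(U)\le\kappa)\le e^{-n}$.
\end{proposition}

\begin{proof}
Fix $0<\zeta<1$ with $112\,\zeta^\delta\le e^{-1}$, and put $\theta=\delta\zeta^2$.
We first show that, with probability at least $1-e^{-n}$, every orthogonal
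projection $P$ of rank $1\le k\le n/2$ satisfies
\begin{equation}\label{eq:expand}
 \|[A,P]\|_2^2+\|[B_U,P]\|_2^2\ge\theta^2k .
\end{equation}

Suppose that $\|[A,P]\|_2\le\theta\sqrt k$. Cut the line into half-open intervals
along the grid $t+\delta\mathbb Z$. The corresponding spectral subspaces of $A$
decompose $\CC^n$ into at most $2/\delta+2$ blocks, of dimensions $m_i\le an$. As
$t$ varies, at most $n+1$ decompositions occur. Let $P'$ be the block diagonal part
of $P$. In an eigenbasis of $A$, with eigenvalues $\alpha_i$, the average of
$\|P-P'\|_2^2$ over $t\in[0,\delta)$ is at most
\[
 \delta^{-1}\sum_{i,j}|P_{ij}|^2|\alpha_i-\alpha_j|
 \le\delta^{-1}\|P\|_2\|[A,P]\|_2\le\zeta^2k .
\]
Choose $t$ with $\|P-P'\|_2\le\zeta\sqrt k$. Among the projections of rank $k$
nearest to $P'$ there is a block diagonal one, $Q$, and then
$\|P-Q\|_2\le2\zeta\sqrt k$.

Every projection of rank $k_i$ on $\CC^{m_i}$ is of the form $e^ZP_0e^{-Z}$, with
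$P_0$ fixed and with $Z$ skew-Hermitian, off-diagonal with respect to $P_0$, and of
norm at most $\pi/2$. By the volumetric bound for a ball in a normed space, these
projections have a $\zeta$-net in operator norm of size at most
$(8/\zeta)^{2k_i(m_i-k_i)}$. There are at most $n^C$ choices of the decomposition
and of the ranks $k_i$. By Lemma~\ref{lem:blocks}, $P$ is therefore within distance
$4\zeta\sqrt k$ of a fixed set of at most $n^C(8/\zeta)^{2ak(n-k)}$ projections of
rank $k$. There is a similar set for $B$, with $b$ in place of $a$. If
\eqref{eq:expand} fails, then
\begin{equation}\label{eq:close}
 \|Q_1-U^*Q_2U\|_2\le8\zeta\sqrt k
\end{equation}
for some $Q_1$ and $Q_2$ in these two sets.

The square of the left side of \eqref{eq:close} is $2\sum s_i$, where the squared
sines $s_i$ of the principal angles have density proportional to
$\prod_{i<j}(s_i-s_j)^2\prod_is_i^{n-2k}$ on $[0,1]^k$. Integrating this homogeneous
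polynomial over the whole simplex $\sum s_i\le T$, as in \cite{DLR08}, gives
\[
 \PP\Big(\sum s_i\le T\Big)\le\frac{T^{k(n-k)}}{(k(n-k))!}
 \prod_{i=1}^k\frac{(n-i)!}{(k-i)!}\le\Big(\frac{2eT}{k}\Big)^{k(n-k)} .
\]
So \eqref{eq:close} has probability at most $(14\zeta)^{2k(n-k)}$. Since
$a+b\le1-\delta$, the probability that \eqref{eq:expand} fails for some $P$ is at most
\[
 \sum_{1\le k\le n/2}n^C(112\,\zeta^\delta)^{2k(n-k)}\le e^{-n}.
\]

We pass from \eqref{eq:expand} to the gap by Cheeger's argument, as in
\cite{Hastings07}. Let $X$ be traceless and Hermitian, and work in a basis where
$X=\diag(x_i)$. The weights $w_{ij}=|A_{ij}|^2+|(B_U)_{ij}|^2$ have row sums at most
$2$, and $\langle LX,X\rangle=\sum w_{ij}(x_i-x_j)^2$. If $y\ge0$ has at most $n/2$
nonzero entries, then \eqref{eq:expand}, applied to the sets $\{i:y_i^2>t\}$, gives
\[
 \theta^2\sum y_i^2\le\sum w_{ij}|y_i^2-y_j^2|
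 \le\Big(\sum w_{ij}(y_i-y_j)^2\Big)^{1/2}\Big(8\sum y_i^2\Big)^{1/2}.
\]
Apply this to the positive and the negative part of $x-x_*$, where $x_*$ is a median
of the $x_i$. We obtain
$\langle LX,X\rangle\ge\frac{\theta^4}8\sum(x_i-x_*)^2\ge\frac{\theta^4}8\|X\|_2^2$,
so we may take $\kappa=\theta^4/16$.
\end{proof}

\subsection{Changing the sum}

On $G=\Un\times\Un$ put $\Phi(V,W)=A_V+B_W$, where $A_V=V^*AV$. The map $\Phi$
takes values in the Hermitian matrices of trace $\Tr(A+B)$. The pair $(A_V,B_W)$
is unitarily equivalent to $(A,B_U)$ with $U=WV^*$. For $s\ge0$, let $G_s\subseteq G$
be the open set where its gap exceeds $s$.

\begin{lemma}\label{lem:flow}
The map $\Phi$ is a submersion on $G_0$. Let $M$ be traceless and Hermitian, with
$\|M\|\le(\log n)^{-2}$. Then there is a diffeomorphism $T$ of $G_\kappa$ onto an
open subset of $G_{\kappa/2}$ such that
\begin{enumerate}
\item $\Phi\circ T=\Phi+M$;
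\item $T$ moves $V$ and $W$ by at most $C\|M\|\log n$ in operator norm;
\item the Jacobian of $T$ is at least $\exp(-Cn^2\|M\|\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $G_0$ put $Z=L^{-1}M$ and consider the vector field
\[
 \dot V=V\Xi_1,\quad\dot W=W\Xi_2,\qquad\text{where }\Xi=([A_V,Z],[B_W,Z]).
\]
Along it $\dot\Phi=[A_V,\Xi_1]+[B_W,\Xi_2]=M$. In particular $\Phi$ is a submersion.

The exponential of $X\mapsto-t[A_V,[A_V,X]]$, $t\ge0$, is a Gaussian average of
conjugations by the unitaries $e^{isA_V}$, and likewise for $B_W$. By the Lie
product formula, $e^{-tL}$ is a contraction for the operator norm. On
$G_{\kappa/2}$ we also have $\|e^{-tL}M\|\le e^{-t\kappa/2}\|M\|_2$. Hence on this set
\[
 \|Z\|\le\|M\|\int_0^\infty\min(1,\sqrt n\,e^{-t\kappa/2})\,dt\le C\|M\|\log n
 \le\frac{C}{\log n}.
\]
The square root of the gap is a $2$-Lipschitz function of each of the two matrices
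in operator norm. So a trajectory which starts in $G_\kappa$ stays in $G_{\kappa/2}$
up to time $1$. The time-one map $T$ satisfies (1) and (2).

Left invariant vector fields preserve Haar measure. The divergence of our field is
thus the trace of the linear map $Y\mapsto\partial_Y\Xi$ on the Lie algebra of $G$,
which has dimension $2n^2$. The derivatives $\partial_YA_V$ and $\partial_YB_W$ have
Hilbert--Schmidt norm at most $2\|Y\|_2$. Therefore
$\|(\partial_YL)Z\|_2\le C\|Z\|\,\|Y\|_2$. On $G_{\kappa/2}$ a bound of the same form
follows for $\partial_YZ=-L^{-1}(\partial_YL)Z$, and then for $\partial_Y\Xi$. So the
divergence is at most $Cn^2\|Z\|$ in absolute value, which gives (3).
\end{proof}

\begin{theorem}\label{thm:near}
Let $(A,B)$ be $\delta$-spread and let $n\ge n_0(\delta)$. With Haar probability at
least $1-e^{-\sqrt n}$, there is $U'\in\FF(A,B)$ with $\|U-U'\|\le n^{-1/22}$.
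\end{theorem}

\begin{proof}
By Propositions~\ref{pr:rigid} and~\ref{pr:gap} we may assume that
$\|\lambda-\rho\|_\infty\le\eps$ and $\gap(U)>\kappa$. Let $M=\diag(\rho-\lambda)$ in
an eigenbasis of $H_U$, and let $(V,W)=T(I,U)$. Then $\Phi(V,W)$ has spectrum $\rho$.
So $U'=WV^*$ lies in $\FF$, and $\|U-U'\|\le C\eps\log n$.
\end{proof}

\subsection{The density of the spectrum}

Let $\mc C$ be the set of $x\in\RR^n$ with $x_1<\dots<x_n$ and $\sum x_i=\Tr(A+B)$,
equipped with $(n-1)$-dimensional Lebesgue measure. Put
$\Delta(x)=\prod_{i<j}(x_j-x_i)$.

Suppose that $\lambda(U)\in\mc C$, and let $P_1,\dots,P_n$ be the eigenprojections of
$H_U$. Let $D=\sum v_iP_i$ with $v\in\RR^n$. In the direction $\dot U=UX$, where $X$
is skew-Hermitian,
\begin{equation}\label{eq:grad}
 \sum_iv_i\dot\lambda_i=\Tr(D[B_U,X])=\Tr([D,B_U]X).
\end{equation}
As $[D,A]=-[D,B_U]$, we have $\|[D,B_U]\|_2^2\ge\frac12\gap(U)\sum v_i^2$ when
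$\sum v_i=0$. So the normal Jacobian $J$ of the map $\lambda$ into $\mc C$ satisfies
\begin{equation}\label{eq:J}
 J(U)\ge(\gap(U)/2)^{(n-1)/2}.
\end{equation}
For $s>0$ and $x\in\mc C$ we define
\begin{equation}\label{eq:f}
 f_s(x)=\frac1{\vol\Un}\int_{\{\lambda(U)=x,\ \gap(U)>s\}}\frac{d\vol_d(U)}{J(U)} .
\end{equation}
Since $\Phi$ is a submersion on $G_0$, the spectrum is almost surely simple on the
event $\gap(U)>s$. By the coarea formula, $f_s$ is a density of $\lambda$ on this
event. With $\mc B=\{x\in\mc C:\|x-\rho\|_\infty\le\eps\}$,
Propositions~\ref{pr:rigid} and~\ref{pr:gap} give
\begin{equation}\label{eq:half}
 \int_{\mc B}f_\kappa(x)\,dx\ge\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:harnack}
If $x,y\in\mc C$ and $\|x-y\|_\infty\le t\le(\log n)^{-2}$, then
\[
 f_{\kappa/2}(y)\ge e^{-Cn^2t\log n}\,\frac{\Delta(y)^2}{\Delta(x)^2}\,f_\kappa(x).
\]
\end{lemma}

\begin{proof}
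Let $g_s$ be the density of $\Phi$ on the event $G_s$, defined at every point by the
coarea integral, as in \eqref{eq:f}. It is invariant under unitary conjugation. Weyl's
integration formula gives
\[
 f_s(x)=c_n\Delta(x)^2g_s(\diag x)
\]
for almost every $x\in\mc C$, with $c_n$ depending only on $n$. The identity in fact
holds for every $x\in\mc C$. To see this, replace the indicator of $\{\gap>s\}$ by a
continuous function of the gap which vanishes on $[0,s]$. Both sides then become
continuous in $x$, and we pass to an increasing limit.

Now apply Lemma~\ref{lem:flow} with $M=\diag(y-x)$. The map $T$ sends the fibre over
$\diag x$ into the fibre over $\diag y$. It covers a translation, so it multiplies the
coarea measure on the fibres by its Jacobian. Hence
$g_{\kappa/2}(\diag y)\ge e^{-Cn^2t\log n}g_\kappa(\diag x)$.
\end{proof}

\section{Separation of the roots of the convolution}\label{sec:sep}

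We want to take $y=\rho$ in Lemma~\ref{lem:harnack}. This requires a lower bound on
$\Delta(\rho)$, which Proposition~\ref{pr:rigid} does not provide.

\subsection{A Christoffel--Darboux identity}

For the Gaussian unitary ensemble, the second moment of the characteristic polynomial
is a Wronskian of Hermite polynomials \cite{BH00}. An identity of this kind holds for
every additive convolution. The proof uses a character expansion, a method applied to
moments of characteristic polynomials in \cite{FK07}.

\begin{theorem}\label{thm:CD}
Let $A=\diag(\alpha_i)$ and $B=\diag(\beta_j)$ be arbitrary real diagonal matrices of
size $n\ge2$, and let $r=\chi_A\boxplus\chi_B$. Let $A^{(i)}$ and $B^{(j)}$ be obtained
by deleting $\alpha_i$ and $\beta_j$. Then
\[
 r'(x)^2-r(x)r''(x)=\frac1n\sum_{i,j=1}^n\int_{\mc U(n-1)}
 \chi_{A^{(i)}+U^*B^{(j)}U}(x)^2\,dU .
\]
\end{theorem}

\begin{proof}
Let $e_k$ be the elementary symmetric polynomials, and put
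\[
 F(u,v)=\frac1{n!}\sum_{\pi\in S_n}\prod_i(u_i+v_{\pi(i)})
 =\sum_{k=0}^n\binom nk^{-1}e_{n-k}(u)e_k(v).
\]
By Theorem~\ref{thm:MSS}, $r(x)=F(u,v)$ for $u_i=x-\alpha_i$ and $v_j=-\beta_j$. Since
$\sum_i\partial_{u_i}F=\sum_j\partial_{v_j}F$, we have
\[
 r'^2-rr''=\sum_{i,j}\big(\partial_{u_i}F\,\partial_{v_j}F
 -F\,\partial_{u_i}\partial_{v_j}F\big).
\]
By symmetry it suffices to identify the term $i=j=n$. Put
$p_k=e_{n-1-k}(u_1,\dots,u_{n-1})$ and $q_k=e_k(v_1,\dots,v_{n-1})$, both zero unless
$0\le k<n$. Then
\[
 F=\sum_{k=0}^n\binom nk^{-1}(p_{k-1}+u_np_k)(q_k+v_nq_{k-1}).
\]
If we write $F=F_{00}+u_nF_{10}+v_nF_{01}+u_nv_nF_{11}$, our term is
$F_{10}F_{01}-F_{00}F_{11}$. By the Cauchy--Binet formula it equals
\begin{equation}\label{eq:CB}
 \sum_{0\le l\le k<n}
 \frac{(p_lp_k-p_{l-1}p_{k+1})(q_lq_k-q_{l-1}q_{k+1})}{\binom nl\binom n{k+1}} .
\end{equation}

Let $X=\diag(u_1,\dots,u_{n-1})$ and $Y=\diag(v_1,\dots,v_{n-1})$. By continuity we may
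assume that $X$ is invertible. The Schur function $s_{kl}=e_le_k-e_{l-1}e_{k+1}$ is the
character of the irreducible representation of $GL_{n-1}$ whose diagram has two
columns, of lengths $k\ge l$. The dual Cauchy identity and Schur's lemma give
\[
 \det(I+M)^2=\sum_{l\le k}(k-l+1)s_{kl}(M),\qquad
 \int s_{kl}(X^{-1}U^*YU)\,dU=\frac{s_{kl}(X^{-1})s_{kl}(Y)}{s_{kl}(I)} .
\]
Moreover $\det(X)\,e_k(X^{-1})=p_k$, and
\[
 s_{kl}(I)=\tbinom{n-1}l\tbinom{n-1}k-\tbinom{n-1}{l-1}\tbinom{n-1}{k+1}
 =\tfrac{k-l+1}{n}\tbinom nl\tbinom n{k+1}.
\]
Therefore $\int\det(X+U^*YU)^2\,dU$ is $n$ times \eqref{eq:CB}.
\end{proof}

\subsection{The discriminant}

We return to a $\delta$-spread pair.

\begin{lemma}\label{lem:cluster}
An interval of length $\eps$ contains at most $K$ roots of $r$.
\end{lemma}

\begin{proof}
Suppose that it contains $\rho_{p+1},\dots,\rho_{p+k}$, where $k\ge2$. Let $v\in\RR^n$
have sum zero, with $v_{i+1}-v_i=\eps/k$ for $p<i<p+k$ and $v_{i+1}=v_i$ otherwise.
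Then $\|v\|_\infty\le\eps$. For $x\in\mc B$ we have $x+v\in\mc C$ and
\[
 \frac{\Delta(x+v)}{\Delta(x)}\ge\prod_{1\le i<j\le k}\Big(1+\frac{j-i}{3k}\Big)
 \ge e^{ck^2}.
\]
By Lemma~\ref{lem:harnack} and \eqref{eq:half},
\[
 1\ge\int_{\mc B}f_{\kappa/2}(x+v)\,dx\ge\tfrac12\exp(ck^2-Cn^2\eps\log n).
\]
Hence $k\le Cn\sqrt{\eps\log n}\le K$.
\end{proof}

\begin{proposition}\label{pr:disc}
The roots of $r$ are simple, and
\[
 \Delta(\rho)\ge n^{-CnK}\prod_{i<j}(\rho_j-\rho_i+2\eps).
\]
\end{proposition}

\begin{proof}
We may assume that $A$ and $B$ are diagonal. The pair $(A^{(n)},B^{(n)})$, of size
$n-1$, is $\delta/2$-spread. We mark the objects attached to it by a tilde; thus
$\tilde H=A^{(n)}+\tilde U^*B^{(n)}\tilde U$. We shall prove that for $x\in[-2,2]$,
\begin{equation}\label{eq:second}
 \EE\,\chi_{\tilde H}(x)^2\ge n^{-CK}\prod_{j=1}^n(|x-\rho_j|+2\eps)^2 .
\end{equation}
By Theorem~\ref{thm:CD}, $r'(\rho_i)^2\ge\frac1n\EE\chi_{\tilde H}(\rho_i)^2$. Since
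$\prod_ir'(\rho_i)^2=\Delta(\rho)^4$, the proposition then follows by multiplying over $i$.

First we compare the spectrum of $\tilde H$ with $\rho$. Let $U$ be Haar distributed in
$\Un$, and let $R$ be the unitary matrix with $\operatorname{rank}(R-I)\le1$ which has
the same last row as $U$. Then $U=(\tilde U\oplus1)R$, where $\tilde U$ is Haar
distributed. The matrices $H_U$ and $\tilde H\oplus(\alpha_n+\beta_n)$ differ by a
matrix of rank at most $2$. So the eigenvalue counting functions of $H_U$ and $\tilde H$
differ by at most $3$.

Let $\mc D$ be the set of $y\in\tilde{\mc C}\cap[-2,2]^{n-1}$ whose counting function is
within $3$ of that of some $w\in[-2,2]^n$ with $\|w-\rho\|_\infty\le\eps$. By
Propositions~\ref{pr:rigid} and~\ref{pr:gap},
$\int_{\mc D}\tilde f_{\tilde\kappa}\ge\frac12$.

Next we move the eigenvalues away from $x$. Let $v=(2-n,1,\dots,1)\in\RR^{n-1}$ and
$\tau=n^{-5}$. For $0\le t\le\tau$ we have $\Delta(y+tv)\ge\Delta(y)$, so
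Lemma~\ref{lem:harnack} gives
$\tilde f_{\tilde\kappa/2}(y+tv)\ge\frac12\tilde f_{\tilde\kappa}(y)$. Consequently
\begin{equation}\label{eq:average}
 \EE\chi_{\tilde H}(x)^2\ge\frac12\int_{\mc D}\tilde f_{\tilde\kappa}(y)\,
 \frac1\tau\int_0^\tau\prod_j(x-y_j-tv_j)^2\,dt\,dy .
\end{equation}
Fix $y\in\mc D$ and a corresponding $w$. Since all $|v_j|\ge1$, for at least half of the
values $t\in[0,\tau]$ the vector $z=y+tv$ satisfies $\min_j|x-z_j|\ge\tau/(4n)$. Fix such
a $z$.

By Lemma~\ref{lem:cluster}, each of the vectors $\rho,w,y,z$ has at most $CK$ entries in
any interval of length $\eps$. Summing over consecutive intervals, we see that each of
them, say $\xi$, satisfies $\sum_j\eps/(|x-\xi_j|+\eps)\le CK\log n$. Put
$\ell(s)=\log(|x-s|+2\eps)$. Then
\begin{align*}
 \sum_j\big(\ell(z_j)-\log|x-z_j|\big)&\le CK\log n, &
 \Big|\sum_j\ell(z_j)-\sum_j\ell(y_j)\Big|&\le1,\\
 \Big|\sum_j\ell(y_j)-\sum_j\ell(w_j)\Big|&\le C\log n, &
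 \Big|\sum_j\ell(w_j)-\sum_j\ell(\rho_j)\Big|&\le CK\log n .
\end{align*}
In the first estimate, the at most $CK$ terms with $|x-z_j|\le\eps$ are $O(\log n)$ each,
and the other terms are at most $4\eps/(|x-z_j|+\eps)$. The second holds because
$\sum|z_j-y_j|\le2n^{-4}$. The third follows by integration by parts, as the supremum of
$|\ell|$ and the total variation of $\ell$ on $[-2,2]$ are $O(\log n)$. The fourth follows
from $|\ell(w_j)-\ell(\rho_j)|\le\eps/(|x-\rho_j|+\eps)$.

Together they give $\prod_j|x-z_j|\ge n^{-CK}\prod_j(|x-\rho_j|+2\eps)$. Inserting this in
\eqref{eq:average} proves \eqref{eq:second}.
\end{proof}

\section{Dimension and volume of the set of finite free positions}\label{sec:volume}

We now know that $\rho\in\mc C$. Let $\FF^\circ=\{U\in\FF:\gap(U)>0\}$. This set is open
in $\FF$, and by \eqref{eq:J} it is a smooth manifold of dimension $d$.

\begin{proposition}\label{pr:lower}
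We have $\vol_d(\FF^\circ)\ge\exp(-n^{2-1/44})\,\vol\Un$.
\end{proposition}

\begin{proof}
For $x\in\mc B$, Proposition~\ref{pr:disc} gives $\Delta(\rho)\ge n^{-CnK}\Delta(x)$. As
$n^2\eps\le nK$, Lemma~\ref{lem:harnack} yields
$f_{\kappa/2}(\rho)\ge n^{-CnK}f_\kappa(x)$. The volume of $\mc B$ is at most
$\sqrt n(2\eps)^{n-1}\le1$, so \eqref{eq:half} implies
$f_{\kappa/2}(\rho)\ge\frac12n^{-CnK}$. By \eqref{eq:J} and \eqref{eq:f},
\[
 \frac{\vol_d(\FF^\circ)}{\vol\Un}\ge(\kappa/4)^{(n-1)/2}f_{\kappa/2}(\rho)
 \ge\exp(-n^{2-1/44}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dim}
The set $\FF\setminus\FF^\circ$ has dimension less than $d$.
\end{lemma}

\begin{proof}
For $U\in\FF$, join $i$ and $j$ if $P_iAP_j\ne0$. Let $Q_1,\dots,Q_s$ be the sums of the
$P_i$ over the connected components of this graph. Since $H_U$ has simple spectrum, the
$Q_p$ span the commutant of $\{A,B_U\}$. Thus $U\notin\FF^\circ$ means that $s\ge2$. The
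subsets of $\FF$ on which the partition into components is constant are semialgebraic,
hence finite unions of smooth manifolds. It suffices to show that the tangent vectors $UX$
to such a manifold with $s\ge2$ satisfy at least $n$ independent real linear conditions.

By \eqref{eq:grad}, $X$ is orthogonal to all $[D,B_U]$, where $D$ is a real combination of
the $P_i$. These matrices are block diagonal with respect to the $Q_p$, and they span a
space of dimension $n-s$. This gives $n-s$ conditions on the diagonal blocks of $X$.

Along a curve in the manifold, $\dot Q_p=[Q_p,Y]$ for one skew-Hermitian $Y$ and all $p$.
Differentiating $[A,Q_p]=[B_U,Q_p]=0$, we find
\[
 [Q_p,[A,Y]]=0,\qquad[Q_p,[B_U,Y-X]]=0 .
\]
So for $p\ne q$ the block $Q_pXQ_q$ lies in the complex subspace $S_{pq}$ of
$\operatorname{Hom}(Q_q\CC^n,Q_p\CC^n)$ spanned by the maps which intertwine $A$ and the
maps which intertwine $B_U$.

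Divide the blocks into two nonempty groups, of total ranks $k$ and $n-k$.
Lemma~\ref{lem:blocks}, applied to the eigenspaces of $A$ and of $B_U$, shows that
$\sum\dim S_{pq}\le(a+b)k(n-k)<k(n-k)$, where $p$ runs over the first group and $q$ over
the second. Hence one of these subspaces is proper. The pairs $\{p,q\}$ with $S_{pq}$
proper therefore form a connected graph, and they impose at least $2(s-1)$ real conditions
on the off-diagonal blocks. The total is at least $n+s-2\ge n$.
\end{proof}

The next lemma is a local form of the classical estimate of the volume of an algebraic set
by its degree and Crofton's formula.

\begin{lemma}\label{lem:tube}
For every Borel set $S\subseteq\FF$,
\[
 \vol_d(S)\le n^{Cn}\,\PP\big(\dist(U,S)\le1\big)\,\vol\Un .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dim} we may assume that $S\subseteq\FF^\circ$. Put $m=n-1$. Fix an
orthonormal basis $X_1,\dots,X_{n^2}$ of the space $\mathfrak u$ of skew-Hermitian
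matrices. For a set $\Lambda$ of $m$ indices, let $\mathfrak u_\Lambda$ be the span of the
corresponding basis vectors. Identify the tangent space of $\Un$ at $U$ with $\mathfrak u$
by $X\mapsto UX$, and let $\Pi_U$ be the orthogonal projection onto the normal space of
$\FF^\circ$, which has dimension $m$.

Choose $\Lambda$ so that the vectors $\Pi_UX_i$, $i\in\Lambda$, span a parallelepiped of
maximal volume. By Cramer's rule, every $\Pi_UX_j$ is a combination of them with
coefficients in $[-1,1]$. Every unit normal vector is then a combination of them with
coefficients in $[-n,n]$. So all singular values of $\Pi_U|_{\mathfrak u_\Lambda}$ are at
least $n^{-2}$. For each $\Lambda$, let $S_\Lambda$ be the set of $U\in S$ with this last
property. There are at most $n^{2m}$ such sets, and they cover $S$.

Let $\gamma(X)=(I-X/2)^{-1}(I+X/2)$ be the Cayley transform, and let $O$ be the ball of
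radius $n^{-3}$ in $\mathfrak u_\Lambda$. Consider $\Psi(U,X)=U\gamma(X)$ on
$S_\Lambda\times O$. Its values lie within distance $1$ of $S$. The matrix
\[
 \dot\gamma\gamma^{-1}=(I-X/2)^{-1}\dot X(I+X/2)^{-1}
\]
is within $n^{-3}\|\dot X\|_2$ of $\dot X$. Hence the Jacobian of $\Psi$ is at least
$(2n^2)^{-m}$.

If $\Psi(U,X)=W$, then $X$ determines $U$, and $W\gamma(X)^{-1}\in\FF$. The latter
condition is equivalent to the identity
\[
 \det\big((I-\tfrac X2)(xI-A)(I+\tfrac X2)-(I+\tfrac X2)B_W(I-\tfrac X2)\big)
 =r(x)\det(I-\tfrac{X^2}4)
\]
of polynomials in $x$. This is a system of equations of degree at most $2n$ in the $m$ real
coordinates of $X$. The solutions which come from $S_\Lambda\times O$ are isolated, because
the Jacobian does not vanish there and $\FF^\circ$ is open in $\FF$. A subset of $\RR^m$
defined by equations of degree at most $k$ has at most $k(2k-1)^{m-1}$ connected components
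\cite{Milnor64}. So $\Psi$ is at most $(4n)^m$ to one, and the area formula gives
\[
 (2n^2)^{-m}\vol_d(S_\Lambda)\vol_m(O)\le(4n)^m\,\PP(\dist(U,S)\le1)\,\vol\Un .
\]
It remains to use $\vol_m(O)\ge n^{-4m}$ and to sum over $\Lambda$.
\end{proof}

\section{Mixed moments of matrices in additive FFP}\label{sec:moments}

\begin{theorem}\label{thm:conc}
Let $(A,B)$ be $\delta$-spread and let $n\ge n_0(\delta)$. Then $\FF(A,B)$ has dimension
$d=n^2-n+1$, and
\[
 \exp(-n^{2-1/44})\le\frac{\vol_d\FF(A,B)}{\vol\Un}\le n^{Cn}.
\]
Moreover, let $F:\Un\to\RR$ satisfy $|F(U)-F(V)|\le n^{-1/2}\|U-V\|_2$, and let $\EE F$ be
its Haar average. Then the uniform measure on $\FF(A,B)$ satisfies
\[
 \sigma\big(|F-\EE F|\ge t\big)\le e^{-cn^2t^2}\qquad\text{for all }t\ge n^{-1/100}.
\]
\end{theorem}

\begin{proof}
The first assertion combines Proposition~\ref{pr:lower} with Lemmas~\ref{lem:dim}
and~\ref{lem:tube}. Let $S=\{U\in\FF:|F-\EE F|\ge t\}$. Every point within distance $1$ of
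$S$ satisfies $|F-\EE F|\ge t/2$. By Lemma~\ref{lem:tube}, Proposition~\ref{pr:lower} and
\eqref{eq:conc},
\[
 \sigma(S)\le2\exp\big(n^{2-1/44}+Cn\log n-cn^2t^2\big).
\]
Since $n^2t^2\ge n^{2-1/50}$, the last term dominates.
\end{proof}

We arrive at the main result.

\begin{theorem}\label{thm:free}
Let $A_n,B_n$ be Hermitian $n\times n$ matrices of uniformly bounded norm, whose eigenvalue
distributions converge weakly to $\mu$ and $\nu$. Suppose that $\mu(\{x\})+\nu(\{y\})<1$ for
all $x,y\in\RR$. Then the uniform measure $\sigma_n$ on $\FF(A_n,B_n)$ is defined for all
large $n$. If $U_n$ has law $\sigma_n$, then almost surely, for every noncommutative
polynomial $p$,
\[
 \lim_{n\to\infty}\tr p(A_n,U_n^*B_nU_n)=\phi\big(p(\mathsf a,\mathsf b)\big),
\]
where $\mathsf a,\mathsf b$ are free self-adjoint variables with distributions $\mu,\nu$
with respect to the trace $\phi$.
\end{theorem}

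\begin{proof}
Multiplying both matrices by the same positive number does not change $\FF$, so we may
assume that their norms are at most $1$. There is a $\delta>0$ such that the pair is
$\delta$-spread for all large $n$. Otherwise, along a subsequence, we would find two
intervals shrinking to points $x$ and $y$, such that the first contains $a_nn$ eigenvalues of
$A_n$, the second contains $b_nn$ eigenvalues of $B_n$, and $a_n+b_n\ge1-o(1)$. Weak
convergence would then give $\mu(\{x\})+\nu(\{y\})\ge1$.

Let $p$ be a monomial of degree $k\ge1$, and let $F_n(U)=\tr p(A_n,U^*B_nU)$. Then
$|F_n(U)-F_n(V)|\le2kn^{-1/2}\|U-V\|_2$. Apply Theorem~\ref{thm:conc} with $t=n^{-1/100}$
to the real and imaginary parts of $F_n/2k$. By the Borel--Cantelli lemma,
$F_n(U_n)-\EE F_n\to0$ almost surely. Voiculescu's theorem \cite{Voi91,Voi98} states that the
Haar averages $\EE F_n$ converge to $\phi(p(\mathsf a,\mathsf b))$. As there are countably
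many monomials, the proof is complete.
\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{thm:free}, suppose also that the spectra of $A_n$ and $B_n$
converge to the supports of $\mu$ and $\nu$ in Hausdorff distance. Then there are
$U_n\in\FF(A_n,B_n)$ such that, for every $p$, both the normalized trace and the operator norm
of $p(A_n,U_n^*B_nU_n)$ converge to those of $p(\mathsf a,\mathsf b)$ in the reduced free
product.
\end{corollary}

\begin{proof}
By Collins and Male \cite{CM14}, these two limits hold almost surely for Haar distributed
$U_n$. By Theorem~\ref{thm:near}, the distance from such $U_n$ to $\FF(A_n,B_n)$ in operator
norm tends to zero almost surely. Replacing $U_n$ by a nearest point of $\FF(A_n,B_n)$ changes
neither limit.
\end{proof}

\subsection*{Conclusion}
We end with three observations.
\begin{enumerate}
\item By Example~\ref{ex:oscillator}, the conclusion of Theorem~\ref{thm:free} does not hold
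for every choice of $U_n\in\FF(A_n,B_n)$.
\item Theorem~\ref{thm:conc} is not limited to moments. By Kantorovich duality, under its
assumptions a uniform element $U$ of $\FF$ and a Haar unitary $V$ can be coupled so that the
expectation of $n^{-1/2}\|U-V\|_2$ is at most $2n^{-1/100}$.
\item We have not treated limits which violate \eqref{eq:atoms}, multiplicative FFP, or the
measure $J^{-1}d\vol_d$ which arises by disintegrating Haar measure. Nor does the argument apply
to the stronger position of Marcus, which imposes a number of equations of order $n^2$.
\end{enumerate}

\end{document}
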